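# Optimal ROI-Constrained Autobidding against Smooth Competition: With a Bounded Value Density, Three Derivatives Give Square-Root Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much smoothness helps a value maximizer with a return-on-investment (ROI) constraint in $T$ first-price auctions with win/loss feedback. Values and competing bids form two independent i.i.d. sequences with unknown laws. Without further assumptions, the optimal common rate of regret and ROI violation is $\widetilde\Theta(T^{2/3})$. We determine the optimal rate, up to logarithms, when the competing-bid distribution function is $\beta$-Hölder on $[0,1]$, with an atom at zero allowed. The class parameters are known, and the lower bounds require the class constants to be sufficiently large. For arbitrary value distributions and $\beta\ge1$, the exponent of $T$ is $(\beta+1)/(2\beta+1)$. For values with a bounded density, it is unchanged when $\beta\le2$, equals $3/(\beta+3)$ when $2\le\beta\le3$, and equals $1/2$ when $\beta\ge3$. In the last regime, even observing every competing bid does not improve the exponent. The upper bounds need neither unimodality nor a surplus margin. With a fixed positive surplus margin, the same regret rates are attainable without ever violating the constraint. Our guarantees are statistical, and we do not bound running time.

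## 1 Introduction

An autobidder buys impressions for an advertiser and tries to collect as much value as it can while keeping payments below a fixed multiple of that value. In a first-price auction, it must learn how the chance of winning varies with the bid. Li et al. (2026) obtain $\widetilde O(\sqrt T)$ regret when the competing bid is revealed. When only the outcome is revealed, Anonymous (2026) gives the algorithm UCB-DMD, with $\widetilde O(T^{2/3})$ regret and ROI violation, and proves a matching joint lower bound.

The instances behind that lower bound are atomic on both sides: the value is a constant, and the competing bid has about $T^{1/3}$ atoms. We ask how far the rate can be improved when these features are removed. For a $\beta$-Hölder competing-bid distribution, the optimal exponents of $T$ are as follows.

| Smoothness | Arbitrary values | Values with bounded density |
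|---|---|---|
| $1\le\beta\le2$ | $(\beta+1)/(2\beta+1)$ | $(\beta+1)/(2\beta+1)$ |
| $2\le\beta\le3$ | $(\beta+1)/(2\beta+1)$ | $3/(\beta+3)$ |
| $\beta\ge3$ | $(\beta+1)/(2\beta+1)$ | $1/2$ |

The exponent for arbitrary values is familiar from smooth bandits and exceeds $1/2$ for every finite $\beta$. The last column is our main result. Variation in the values does not change the exponent up to two derivatives, and at three derivatives it removes the polynomial cost of binary feedback.

The gain comes from slopes. An optimistic learner can make a bad bid close to an interior optimum only by misjudging the derivative of its objective. Continuously distributed values spread the bids out, and the resulting outcomes reveal that derivative. Bad bids far from the optimum are limited for a different reason: few values have two distant, nearly optimal bids.

Our contributions are the following.

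- **Structure of near-optimal bids.** We bound the set of values that have nearly optimal bids on both sides of a given interval (Theorem 1).
- **Two learning algorithms.** Given the class parameters, Multiscale-DMD attains every rate in the table up to logarithms (Theorem 2). A variant satisfies the ROI constraint at all times on every sample path, and keeps these rates under a fixed positive surplus margin (Theorem 3).
- **Matching lower bounds.** For sufficiently large class constants, no exponent in the table can be improved, even when the value distribution is known and the surplus margin is constant (Theorem 4).

## 2 Related Work

**Online bidding with ROI constraints.** Feng et al. (2023) treat truthful auctions using the dual mirror descent of Balseiro et al. (2020). Castiglioni et al. (2024) and Aggarwal et al. (2025) treat non-truthful auctions under strict feasibility. Hu et al. (2026) allow unknown values and obtain $\widetilde O(T^{2/3})$ regret from binary feedback under a Slater condition. The closest work is Anonymous (2026). We use its model, benchmark, optimistic Lagrangian rule and one-step dual inequality. Our lower bound for arbitrary values smooths its hard instance, a construction in the style of Kleinberg and Leighton (2003). The bounded-density lower bounds require different instances. Collecting surplus in an initial phase, as in Section 6, is an idea of Feng et al. (2023).

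**Smooth bandits and pricing.** The exponent $(\beta+1)/(2\beta+1)$ appears in Wang et al. (2021) and Liu et al. (2021). Gong et al. (2026) study smooth contextual pricing without unimodality. Under strong unimodality, Fan et al. (2026) prove the sharp exponent $(2\beta-1)/(4\beta-3)$ for contextual pricing with $\beta\ge2$, which also stays above $1/2$. Their context shifts the demand curve, so their model differs from ours. Kannan et al. (2018) and Bastani et al. (2021) show that diverse contexts provide exploration in linear bandits.

**Optimism and confidence sets.** Testing residuals on all intervals is a standard method in nonparametric regression (Davies et al., 2009). Our counting argument follows the eluder principle of Russo and Van Roy (2013) and uses the determinant exchange of Awerbuch and Kleinberg (2008). Optimistic constraint estimates can remove Slater's condition (Anonymous, 2026; Ben Yahmed, 2026), at the cost of summing confidence widths. We avoid that sum by updating the multiplier with realized surplus.

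## 3 Preliminaries

In round $t\le T$, the bidder sees $v_t\sim F$, bids $b_t$, and observes $x_t=\mathbf 1\{b_t\ge d_t\}$, where $d_t\sim G$. Values and bids lie in $[0,1]$, and all draws are independent. The bidder receives $v_tx_t$ and pays $b_tx_t$. We normalize the ROI target to one and call $g_t=(v_t-b_t)x_t$ the surplus.

Let $\mathrm{OPT}$ be the largest expected value of a randomized policy that knows $G$ and $v_1,\dots,v_T$ and has nonnegative expected total surplus on that sequence. Define

$$\mathrm{Regret}=\mathbb E\,\mathrm{OPT}-\mathbb E\sum_tv_tx_t,\qquad \Delta=-\mathbb E\sum_tg_t .$$

The surplus margin is $\sigma=\mathbb E_v\max_b(v-b)G(b)$.

For $\beta,M\ge1$, put $k=\lceil\beta\rceil-1$. The class $\mathcal G(\beta,M)$ consists of the distribution functions on $[0,1]$ with

$$|G^{(j)}|\le M\quad(1\le j\le k),\qquad |G^{(k)}(b)-G^{(k)}(b')|\le M|b-b'|^{\beta-k}.$$

All of them are $M$-Lipschitz on $[0,1]$. We allow $G(0)>0$, which represents uncontested auctions. We consider two settings, each with its own exponent $\alpha$.

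- **Arbitrary values:** $G\in\mathcal G(\beta,M)$, $F$ is unrestricted, and $\alpha=\frac{\beta+1}{2\beta+1}$.
- **Bounded density:** $G\in\mathcal G(\beta,M)$, $F$ has a density at most $D$, and $\alpha=\max\{\frac12,\min\{\frac{\beta+1}{2\beta+1},\frac3{\beta+3}\}\}$.

We assume $T\ge4$. The symbols $\lesssim$ and $\widetilde O$ hide powers of $\log T$ and constants depending on $\beta,M,D$.

Write

$$\mathcal L(v,b,\lambda)=G(b)\big((1+\lambda)v-\lambda b\big),\quad \mathcal L^*(v,\lambda)=\max_b\mathcal L(v,b,\lambda),\quad H(\lambda)=\mathbb E_v\mathcal L^*(v,\lambda).$$

Weak duality gives $\mathbb E\,\mathrm{OPT}\le TH(\lambda)$ for all $\lambda\ge0$. With $\mathrm{Loss}(\lambda)=\mathbb E\sum_t[\mathcal L^*(v_t,\lambda)-\mathcal L(v_t,b_t,\lambda)]$, every algorithm satisfies

$$\mathrm{Regret}+\lambda\Delta=\mathrm{Loss}(\lambda)-\big(TH(\lambda)-\mathbb E\,\mathrm{OPT}\big).\tag{1}$$

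## 4 Structure of Near-Optimal Bids

For $\mu\in[0,1]$, let $u_{v,\mu}(b)=G(b)(v-\mu b)$. When $\mu=\lambda/(1+\lambda)$, this equals $\mathcal L/(1+\lambda)$. A bid is *$\rho$-optimal for $v$* if it maximizes $u_{v,\mu}$ up to $\rho$.

**Theorem 1.** *Let $z\in[0,1]$ and $y,\rho,w>0$. Let $S_\mu(z,y,\rho,w)$ be the set of values having $\rho$-optimal bids $b\le z$ and $b'\ge z+y$ with $\mu G(b')\ge w$. Its diameter is at most $4\rho/(wy)$.*

*Proof.* We quantify the usual exchange argument for monotonicity of optimal bids. Assume $wy\ge2\rho$, since otherwise the claim is trivial. For $v$ in the set, the inequality $u_{v,\mu}(z)\le u_{v,\mu}(b')+\rho$ rearranges to

$$(G(b')-G(z))(v-\mu z)\ge\mu G(b')(b'-z)-\rho\ge wy/2 .$$

Hence $G(b')-G(z)\ge wy/2$. For $v_1<v_2$ in the set, take the high bid $b'$ of $v_1$ and the low bid $b$ of $v_2$. Adding their optimality inequalities gives $(v_2-v_1)(G(b')-G(b))\le2\rho$. The claim follows from $G(b)\le G(z)$. ∎

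The bound weakens when $\mu G(b')$ is small. The analysis below compensates by showing that nearly optimal bids with this property also have little noise in their scores.

## 5 Algorithm with Sublinear ROI Violation

### 5.1 The Multiscale-DMD Algorithm

In the bounded-density setting, replace $\beta$ by $\min\{\beta,3\}$. This enlarges the class and leaves $\alpha$ unchanged.

Let $\mathcal I$ be the family of closed subintervals of $[0,1]$ whose endpoints are multiples of $1/\lceil4MT\rceil$. Put $L=\log(2|\mathcal I|T^3)$ and $V_\Gamma=\Gamma(1-\Gamma)$. The confidence set $\mathcal C_t$ contains each $\Gamma\in\mathcal G(\beta,M)$ such that, for all $I\in\mathcal I$,

$$\Big|\sum_{\tau<t:\,b_\tau\in I}(x_\tau-\Gamma(b_\tau))\Big|\le3\Big(L\sum_{\tau<t:\,b_\tau\in I}V_\Gamma(b_\tau)\Big)^{1/2}+2L.\tag{2}$$

Given $\mu_t$ and $v_t$, the learner selects

$$(G_t,b_t)\in\arg\max\{\Gamma(b)(v_t-\mu_tb):\ \Gamma\in\mathcal C_t,\ b\in[0,1],\ \mu_tb\le v_t\}.\tag{3}$$

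The maximum exists by compactness, and ties are broken measurably. If $\mathcal C_t$ is empty, the bid is zero.

**Algorithm 1: Multiscale-DMD** (step size $\eta$)

1. Set $\lambda_1=1$.
2. In round $t$, set $\mu_t=\lambda_t/(1+\lambda_t)$, observe $v_t$, and bid according to (3).
3. Observe $x_t$ and set $\lambda_{t+1}=\lambda_te^{-\eta g_t}$.

### 5.2 Regret and ROI Guarantees

**Theorem 2.** *In either setting there is $R=\widetilde O(T^\alpha)$, depending only on $T$ and the class parameters, such that Algorithm 1 with $\eta=1/(20R)$ has $\mathrm{Regret}=O(R)$. On every sample path and for every $t$,*

$$-\sum_{\tau\le t}g_\tau\le B:=20R\log(1+T).$$

The main step concerns bid selection alone. Put $u_t=u_{v_t,\mu_t}$ and $r_t=\max_bu_t(b)-u_t(b_t)\in[0,1]$.

**Proposition 1.** *In either setting, suppose that $\mu_t\in[0,1]$ is determined before $v_t$ is drawn and that bids follow (3). With probability $1-O(T^{-2})$, we have $\sum_tr_t\lesssim T^\alpha$. The constants do not depend on the rule for $\mu_t$.*

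Taking $\mu_t=1$ gives the same regret bounds for an unconstrained utility maximizer.

*Proof sketch.* Consider bounded density, $2<\beta\le3$, and rounds with $r_t\approx r$. Put $\ell=r^{1/\beta}$. Bids at distance $\Omega(\ell)$ from the optimum can be counted through estimation error or through Theorem 1. The geometric mean of the two counts is $\sqrt{T/(r\ell^3)}$. At a smaller distance $a$, the derivative error has order $r/a$. Apart from a negligible number of rounds, this happens $\widetilde O(\sqrt{T/(ra)})$ times per window of length $(r/a)^{1/(\beta-1)}$. Since $\beta\le3$, the total is largest at $a=\ell$. Appendix A.3 contains the proof.

Let a bar denote conditional expectation given the history before $v_t$ is drawn. Proposition 1 and the Azuma–Hoeffding inequality supply $R$ with $\sqrt T\le R\lesssim T^\alpha$ such that the event

$$\mathcal A=\Big\{\sum_t\bar r_t\le R,\quad\Big|\sum_{t=t_1}^{t_2}(g_t-\bar g_t)\Big|\le R\ \text{ for all }t_1\le t_2\Big\}$$

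has probability $1-O(T^{-2})$ for every rule for $\mu_t$. This is the $R$ of Theorem 2.

The error $r_t$ enters the regret with weight $1+\lambda_t$, which can be large when there is no surplus margin. The next lemma controls this weight.

**Lemma 1.** *On $\mathcal A$, we have $1+\lambda_t\le7+8\lambda_{T+1}$ for all $t$.*

*Proof sketch of Lemma 1 and Theorem 2.* Moving the multiplier away from the dual optimum by a constant factor requires cumulative error of order $1/\eta$, which exceeds what $\mathcal A$ allows. A large multiplier therefore remains large. The dual inequality contributes $-\lambda_{T+1}/\eta$ to the regret, and this cancels the weighted errors. Appendix A.4 contains the proofs.

## 6 ROI Feasibility on Every Sample Path

**Algorithm 2: Multiscale-DMD with a Surplus Reserve**

1. Bid according to (3) with $\mu_t=1$ until the cumulative surplus reaches $B$ or the horizon ends.
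2. Keep all observations and run Algorithm 1 on the remaining rounds, starting from multiplier one.

**Theorem 3.** *Algorithm 2 satisfies $\sum_{\tau\le t}g_\tau\ge0$ for all $t$ on every sample path. In either setting, if $\sigma>0$, then $\mathrm{Regret}\lesssim T^\alpha/\sigma$. The algorithm does not use $\sigma$.*

*Proof sketch.* The first phase never bids above the value and has expected length $O(B/\sigma)$. Its reserve covers any deficit of the second phase. Appendix B contains the proof.

## 7 Lower Bounds

**Theorem 4.** *There are absolute constants $C_0,D_0,\sigma_0>0$, and for each $\beta\ge1$ there are $M_0,T_0,c>0$, with the following property. Let $M\ge M_0$, $D\ge D_0$ and $T\ge T_0$. In either setting, every randomized algorithm, even one that knows $F$, has an instance with $\sigma\ge\sigma_0$ on which*

$$\mathrm{Regret}+C_0\max\{\Delta,0\}\ge cT^\alpha .$$

*For bounded density and $\beta\ge3$, this holds even if $d_t$ is revealed after each round.*

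*Proof sketch.* Start from a distribution that is linear, with slope $\gamma$, on low bids. Truthful bidding then maximizes the Lagrangian at $\lambda=1$. Hide a bump of width $h$ and height of order $h^\beta$ in each of many separated blocks. Each bump attracts nearby values provided that $\gamma h^2=O(h^\beta)$. For $\beta>2$, this leads to $\gamma\asymp h^{\beta-2}$. The feedback variance has order $\gamma$, so the bumps stay hidden while $Th^{2\beta+1}/\gamma$ is a small constant. This gives $h\asymp T^{-1/(\beta+3)}$ and loss of order $T^{3/(\beta+3)}$. A second group of values lets the benchmark balance its surplus exactly at small cost. The square-root bound instead uses uncertainty about how much surplus is available. Appendix C contains the proofs.

Theorems 2 and 4 show that the minimax value of $\max\{\mathrm{Regret},\Delta\}$ is $\widetilde\Theta(T^\alpha)$ for these classes. Theorems 3 and 4 show that, on the subclass $\sigma\ge\sigma_0$, the optimal regret of ROI-feasible algorithms is also $\widetilde\Theta(T^\alpha)$. This holds whether feasibility is required in expectation or on every path.

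## 8 Conclusion and Scope

For values with a bounded density and sufficiently large class constants, win/loss feedback permits $\widetilde O(\sqrt T)$ regret and ROI violation exactly when $\beta\ge3$. For arbitrary values, no finite smoothness suffices. We do not address unknown smoothness or the computational cost of (3). The bounded-density lower bound for $2<\beta<3$ uses regions where the competing-bid density is small, and the one for $\beta>3$ uses uncontested auctions. Classes that exclude these features may admit faster rates.

## Appendix

## A Omitted Proofs of Section 5

Write $e_t=G_t-G$ and $V=V_G$. Let $\mathcal E$ be the event that $G\in\mathcal C_t$ for all $t$. Bids are counted with multiplicity.

### A.1 The Confidence Event

**Lemma 2.** *We have $\Pr(\mathcal E)\ge1-T^{-2}$. On $\mathcal E$, an interval on which $|e_t|\ge\delta$ and $V\le\nu$ contains $\lesssim(\nu+\delta)/\delta^2$ of the bids $b_1,\dots,b_{t-1}$.*

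*Proof.* Fix $I$, and let $Z_t$ and $W_t$ be the residual sum and the variance sum in (2) for $\Gamma=G$. For $0<\theta\le1$, the processes $\exp(\pm\theta Z_t-\theta^2W_t)$ are supermartingales, because $e^z\le1+z+z^2$ on $[-1,1]$. Apply Ville's inequality and a union bound over $I$, both signs, and $\theta\in\{2^{-j}:0\le j<T\}$. With probability at least $1-T^{-2}$, all the inequalities $|Z_t|\le\theta W_t+L/\theta$ hold. The largest such $\theta$ not exceeding $\min\{1,\sqrt{L/W_t}\}$ gives (2).

The second claim is trivial if $\delta<1/T$. Otherwise, let $I$ be the smallest member of $\mathcal I$ containing the interval. By Lipschitz continuity, $|e_t|\ge\delta/2$ and $V\le\nu+\delta$ on $I$. In particular, $e_t$ has constant sign there. Suppose that $I$ contains $n$ earlier bids, and let $Z\ge n\delta/2$ be the sum of $|e_t|$ over them. Applying (2) to $G$ and $G_t$, with $V_{G_t}\le V+|e_t|$, gives

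$$Z\le6\sqrt{L(n(\nu+\delta)+Z)}+4L .$$

Thus $n\delta=O(\sqrt{Ln(\nu+\delta)}+L)$, which proves the claim. ∎

### A.2 Counting Errors in Level and Slope

**Lemma 3.** *Let $z_1,\dots,z_N\in[0,1]$. Let $P_1,\dots,P_N$ be polynomials of degree at most $k$ with coefficients bounded by $A\ge1$. Suppose that, for each $i$, $|P_i(z_i)|\ge2(k+1)$ and $|P_i(z_j)|\le1$ for all but at most $n$ indices $j<i$. Then $N=O_k((n+1)\log(2A))$.*

*Proof.* Color the indices in increasing order with $n+1$ colors, so that each index differs from its exceptional predecessors. It suffices to bound one color class, so assume $n=0$.

Let $\phi(z)=(1,z,\dots,z^k)$. Start with the standard basis vectors scaled by $1/A$, and insert $\phi(z_1),\phi(z_2),\dots$ in order. Before inserting $\phi(z_i)$, choose $k+1$ available vectors with the largest absolute determinant. As a linear functional, $P_i$ has magnitude at most one on each of them. The expansion of $\phi(z_i)$ in this basis therefore has a coefficient of magnitude at least two. Exchanging the corresponding vector for $\phi(z_i)$ at least doubles the determinant. The largest determinant starts at $A^{-(k+1)}$ and never exceeds $(k+1)!$. ∎

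**Lemma 4.** *Work on $\mathcal E$. Let $\delta\ge1/T$, and let $\mathcal T$ be any set of rounds with $V(b_t)\le\nu$.*

*(a) If $|e_t(b_t)|\ge\delta$ on $\mathcal T$, then every interval of length $\delta^{1/\beta}$ contains $\lesssim(\nu+\delta)/\delta^2$ bids of $\mathcal T$.*

*(b) Suppose that $\beta>2$, that $|e_t'(b_t)|\ge\delta$ on $\mathcal T$, and that every interval of length $y$ contains at most $n$ bids of $\mathcal T$. Then every interval of length $\delta^{1/(\beta-1)}$ contains $\lesssim1+n+(\nu+\delta y)/(\delta y)^2$ bids of $\mathcal T$.*

*Proof.* Let $f_t=e_t$ in (a) and $f_t=e_t'$ in (b). Put $\delta'=\delta/(6(k+1))$. Since $G$ is monotone, $\{V\le\nu\}$ is a union of at most two intervals. Split its intersection with the given interval into $O(1)$ pieces, short enough that on each piece every $f_t$ is within $\delta'$ of its Taylor polynomial $Q_t$. These polynomials have degree at most $k$ and coefficients $O(1)$.

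Fix a piece and a round $t\in\mathcal T$ whose bid lies in it. The part of the piece where $|Q_t|>2\delta'$ consists of $O(1)$ intervals $J$, and $|f_t|\ge\delta'$ on each. We count the earlier bids of $\mathcal T$ in one such $J$.

In (a), Lemma 2 gives $\lesssim(\nu+\delta)/\delta^2$. This expression is at least one, because $\delta\le1$ when $\mathcal T$ is nonempty.

In (b), $e_t$ is monotone on $J$ with slope at least $\delta'$ in magnitude. The part where $|e_t|<\delta y$ is an interval of length $O(y)$ and contains $O(n)$ bids of $\mathcal T$. Lemma 2, with threshold $\delta y$, applies to the at most two remaining intervals.

Finally, $|Q_t(b_t)|\ge\delta-\delta'\ge4(k+1)\delta'$. Apply Lemma 3 to the polynomials $Q_t/(2\delta')$, whose coefficients are $O(T)$. ∎

### A.3 Proof of Proposition 1

Work on $\mathcal E$. Put $m_t=v_t-\mu_tb_t\in[0,1]$, and let $b_t^*$ maximize $u_t$. Bids excluded from (3) have nonpositive scores, so $b_t$ maximizes $G_t(b)(v_t-\mu_tb)$ over all of $[0,1]$. Optimism gives

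$$m_te_t(b_t)\ge r_t.\tag{4}$$

Rounds with $r_t\le T^{\alpha-1}$ contribute at most $T^\alpha$. Divide the others into $O(\log T)$ levels $r<r_t\le2r$, where $T^{\alpha-1}\le r<1$. Fix a level, let $N(r)$ be its size, and put $\ell=r^{1/\beta}$. It suffices to prove $rN(r)\lesssim T^\alpha$.

**Step 1: the bound for arbitrary values.** By (4) and Lemma 4(a) with $\nu=1$, we have $rN(r)\lesssim r^{-1-1/\beta}$. For $\alpha=(\beta+1)/(2\beta+1)$, this is at most $T^\alpha$.

It remains to treat bounded density with $2<\beta\le3$ and $\alpha=3/(\beta+3)$. We prove

$$N(r)\lesssim N_*:=\sqrt{T/(r\ell^3)}.$$

This suffices, because $r\ge T^{-\beta/(\beta+3)}$ implies $rN_*\le T^{3/(\beta+3)}$. The same condition gives $N_*\ge\ell^{-\beta-3}$.

**Step 2: counting values.** Fix $(z,y,\rho,w)$. By Theorem 1, $S_{\mu_t}(z,y,\rho,w)$ lies in an interval of length $4\rho/(wy)$ that is determined before $v_t$ is drawn. A sum of $T$ indicators with conditional means at most $p$ has exponential moment at most $e^{2pT}$. Markov's inequality therefore gives

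$$\#\{t:v_t\in S_{\mu_t}(z,y,\rho,w)\}\lesssim1+\frac{T\rho}{wy}.\tag{5}$$

The tuples used below belong to a deterministic family of size polynomial in $T$. With probability $1-T^{-2}$, (5) holds for all of them, and we assume this event.

**Step 3: variance classes.** Divide the level into $O(\log^2T)$ classes defined by

$$m/2<m_t\le m,\qquad w\le\max\{\mu_tG(b_t),r\}<2w,$$

where $m\in\{1,\frac12,\dots\}$ and $w\in\{r,2r,\dots\}$. Here we use $m_t>r$, which follows from (4). Fix a class.

The inequality $u_t(1)\le u_t(b_t)+2r$ gives $(1-G(b_t))m_t\le\mu_t+2r$. Multiplying by $G(b_t)$ shows that $V(b_t)\le\nu:=8w/m$. Also, $e_t(b_t)\ge r/m\ge r$. Lemma 4(a) with $\delta=r/m$ yields:

$$\text{every interval of length }\ell\text{ contains }\lesssim w/r^2\text{ bids of the class.}\tag{6}$$

In particular, the number of bids outside $[2\ell,1-2\ell]$ is $\lesssim\min\{T,r^{-2}\}\le\sqrt T/r\le N_*$, because $\ell^3\le r$. Discard those rounds. If any rounds remain, then $\ell\le1/4$.

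**Step 4: bids far from the optimum.** Let $a_t=|b_t-b_t^*|$ and $c=(16M)^{-1/\beta}$. Consider rounds with $a_t\ge c\ell$, and put $y=c\ell/2$. The bids $b_t$ and $b_t^*$ are $2r$-optimal and lie on opposite sides of $[z,z+y]$ for some multiple $z$ of $y$.

If $w>r$, the larger bid $b'$ satisfies $\mu_tG(b')\ge w$. Summing (5) over $z$ bounds the number of these rounds by $\lesssim1/\ell+Tr/(w\ell^2)$. If $w=r$, that bound is trivial. By (6), the number is also $\lesssim w/(r^2\ell)$. Taking a geometric mean bounds it by $\lesssim1/\ell+N_*\lesssim N_*$.

**Step 5: derivatives at nearby bids.** Now consider $a_t<c\ell$. Since $u_t$ is $(M+1)$-Lipschitz, $a_t\ge r/(M+1)$. Divide these rounds into $O(\log T)$ subclasses $a/2<a_t\le a$, where $a\in\{\ell,\ell/2,\dots\}$. Fix a subclass.

The maximizer $b_t^*$ is interior, and $u_t''$ is $(\beta-2)$-Hölder with constant $4M$. With $\kappa_t=-u_t''(b_t^*)$, Taylor's theorem gives

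$$\big|u_t(b_t^*)-u_t(b_t^*+\xi)-\tfrac12\kappa_t\xi^2\big|\le4M|\xi|^\beta,\qquad|u_t'(b_t^*+\xi)+\kappa_t\xi|\le4M|\xi|^{\beta-1}.\tag{7}$$

Because $4Ma_t^\beta\le r/4$, it follows that

$$\tfrac32r\le\kappa_ta_t^2\le\tfrac92r,\qquad|u_t'(b_t)|\ge s:=r/a\ge\ell^{\beta-1}.$$

The first-order condition for (3) is

$$u_t'(b_t)+m_te_t'(b_t)-\mu_te_t(b_t)=0 .$$

Thus either $|e_t(b_t)|\ge\ell^{\beta-1}/2$ or $|e_t'(b_t)|\ge s/(2m)$. By Lemma 4(a) with $\nu=1$, the first alternative occurs in $\lesssim\ell^{1-2\beta}\le\ell^{-\beta-3}\le N_*$ rounds. Let $\mathcal T$ be the remaining rounds of the subclass.

**Step 6: the bids are spread out.** Put $X=\min\{1/2,s^{1/(\beta-1)}\}$, so that $X\ge\ell\ge a$. We claim that, for $a\le y\le X$,

$$\text{every interval of length }y\text{ contains }\lesssim1+\frac{Try}{a^2w}\text{ bids of }\mathcal T.\tag{8}$$

This is trivial when $w=r$, so assume $w>r$. We have $\kappa_t\le18r/a^2$ and $y^\beta\le sy\le ry^2/a^2$. By (7), all bids within $3y$ of $b_t^*$ are $\rho$-optimal for a deterministic $\rho=O(ry^2/a^2)$.

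Suppose that $b_t\in[jy,(j+1)y]$. If $j\ge1$, the bids $(j-1)y$ and $b_t$ show that $v_t\in S_{\mu_t}((j-1)y,y,\rho,w)$. If $j=0$, the bids $b_t$ and $2y$ show that $v_t\in S_{\mu_t}(y,y,\rho,w)$. Now (5) gives (8). We use only one value of $y$ per subclass.

**Step 7: counting slope errors.** Set

$$n=\sqrt{T/(ra)},\qquad y=a\max\big\{1,\sqrt{w/(nr^2)}\big\}.$$

Since $Tr\ge1\ge a$, we have $n\ge1/r$. Every interval of length $\min\{y,X\}$ contains $\lesssim n$ bids of $\mathcal T$. If $w\le nr^2$, this follows from (6). Otherwise it follows from (8), because

$$\frac{Try}{a^2w}=\frac{T}{a\sqrt{wn}}\le\frac{T}{anr}=n .$$

If $y\ge X$, we obtain $|\mathcal T|\lesssim n/X$. If $y<X$, apply Lemma 4(b) with $\delta=s/(2m)$ and $\nu=8w/m$. Since $sy=\max\{r,\sqrt{w/n}\}$,

$$\frac{\nu+\delta y}{(\delta y)^2}=\frac{32wm}{(sy)^2}+\frac{2m}{sy}\le34n .$$

The intervals in that lemma have length at least $X/2$, so again $|\mathcal T|\lesssim n/X$. Finally, $s\le M+1$ for a nonempty subclass, and hence

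$$\frac nX\lesssim\sqrt{\frac T{ra}}\Big(\frac ar\Big)^{1/(\beta-1)}\le\sqrt{\frac T{r\ell}}\Big(\frac\ell r\Big)^{1/(\beta-1)}=N_* .$$

The second inequality uses $a\le\ell$ and $1/(\beta-1)\ge1/2$. Summing over subclasses and classes completes the proof. ∎

### A.4 Proofs of Lemma 1 and Theorem 2

**Step 1: the dual inequality.** We repeat the calculation of Anonymous (2026, Lemma 5) and retain the final multiplier. The restriction $\mu_tb_t\le v_t$ gives $\lambda_tg_t\ge-1$. Together with $|g_t|\le1$, this implies $\lambda_tg_t^2\le\lambda_tg_t+2$. Using $e^z\le1+z+z^2$,

$$\lambda_{t+1}\le\lambda_t-\eta(1-\eta)\lambda_tg_t+2\eta^2\le\lambda_t+2\eta .$$

Thus all multipliers are at most $1+T$, and $-\sum_{\tau\le t}g_\tau=\eta^{-1}\log\lambda_{t+1}\le B$. Summing the first inequality gives

$$\sum_t\lambda_tg_t\le\frac2\eta+4\eta T-\frac{\lambda_{T+1}}\eta\le41R-20R\lambda_{T+1}.\tag{9}$$

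**Step 2: proof of Lemma 1.** Let $\lambda^*$ minimize the continuous function $H$ on $[0,1+T]$, and put $y_t=v_tx_t$. By definition,

$$\bar y_t+\lambda_t\bar g_t=H(\lambda_t)-(1+\lambda_t)\bar r_t.\tag{10}$$

Also, $\bar y_t+\lambda^*\bar g_t\le H(\lambda^*)\le H(\lambda_t)$. Subtracting gives

$$(\lambda_t-\lambda^*)\bar g_t\ge-(1+\lambda_t)\bar r_t .$$

Work on $\mathcal A$ and put $\Lambda=\max\{\lambda^*,2\}$. Whenever $\lambda_t\ge2\Lambda$, the last display gives $\bar g_t\ge-4\bar r_t$. Over consecutive rounds of this kind, $\log\lambda$ rises by at most $5\eta R$. Including the step that crosses $2\Lambda$, every multiplier is at most $2\Lambda e^{\eta+5\eta R}\le3\Lambda$. This proves the lemma when $\lambda^*\le2$.

Suppose that $\lambda^*>2$. Whenever $\lambda_t\le\lambda^*/2$, the same display gives $\bar g_t\le2\bar r_t$. Fix $t$ and put $z=\min\{\lambda_t,\lambda^*/2\}\ge\lambda_t/6$. After the last time that the multiplier is at least $z$, its logarithm falls by at most $\eta+3\eta R\le1/5$. Hence $\lambda_{T+1}\ge e^{-1/5}z\ge\lambda_t/8$.

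**Step 3: regret.** Weak duality and (10) give

$$\mathrm{Regret}\le\mathbb E\sum_t\big(H(\lambda_t)-\bar y_t\big)=\mathbb E\sum_t\big(\lambda_tg_t+(1+\lambda_t)\bar r_t\big).$$

On $\mathcal A$, the last sum is at most $48R$, by (9) and Lemma 1. It is always $O(T^2)$, and $\Pr(\mathcal A^c)=O(T^{-2})$. ∎

## B Omitted Proofs of Section 6

*Proof of Theorem 3.* Let $\tau\le T$ be the length of the first phase. In that phase, $b_t\le v_t$ and so $g_t\ge0$. The second phase begins with surplus at least $B$, and its cumulative deficit never exceeds $B$. This proves feasibility.

For $t\le\tau$, we have $\bar g_t=\sigma-\bar r_t$. The event $\{t\le\tau\}$ is determined before round $t$, and the first phase collects surplus at most $B+1$. Therefore

$$\sigma\,\mathbb E\tau\le B+1+\mathbb E\sum_t\bar r_t=O(B).$$

Since $\mathbb E\,\mathrm{OPT}/T\le\min\{1,H(\lambda)\}$ for every $\lambda\ge0$,

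$$\mathrm{Regret}\le\mathbb E\tau+\mathbb E\sum_{t>\tau}\big(H(\lambda_t)-\bar y_t\big).$$

The probability bound for $\mathcal A$ holds for this rule for $\mu_t$. The pathwise arguments of Appendix A.4 apply to the rounds after $\tau$, so the last expectation is $O(R)$. ∎

## C Omitted Proofs of Section 7

Fix a $C^\infty$ function $\psi:\mathbb R\to[0,1]$ supported in $(-\frac12,\frac12)$, with $\psi(0)=1$. A *bump* on a cell with center $z$ and width $h$ is the function $\varepsilon\psi((b-z)/h)$. If $\varepsilon\le h^\beta$, any sum of bumps on disjoint cells has Hölder norm bounded in terms of $\beta$.

Throughout, $T$ is sufficiently large, and histories include the algorithm's random seed. We use Pinsker's inequality, the chain rule for relative entropy, and the Bernoulli bound $\mathrm{kl}(p\|q)\le(p-q)^2/(q(1-q))$.

### C.1 Bounded Density and $1\le\beta\le3$

**Step 1: the instances.** Fix $c_1\in(0,1]$ with $32c_1^2\|\psi'\|_\infty\le1$. Set

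$$h=c_2T^{-1/\min\{2\beta+1,\,\beta+3\}},\qquad\gamma=10^{-5}h^{\max\{\beta-2,0\}},$$

$$K=\max\{2,\lfloor c_1h^{\beta/2-1}\rfloor\},\qquad\ell=Kh,\qquad\varepsilon=32\gamma\ell^2 .$$

Then $\ell\to0$, $\varepsilon\le h^\beta$, $\varepsilon T=\Theta(T^\alpha)$ and $\varepsilon\|\psi'\|_\infty/h\le\gamma$. Moreover, $\varepsilon^2hT/\gamma\le10^5c_2^{\min\{2\beta+1,\beta+3\}}$. Choose the constant $c_2$ so that

$$640\,\varepsilon^2hT/\gamma\le1/8.\tag{11}$$

Let $F$ be the equal mixture of the uniform distributions on $[1/8,1/4]$ (*low* values) and $[0.8,0.9]$ (*high* values). Fix a smooth nondecreasing function $\theta$ that is zero on $[0,1/2]$ and one on $[3/4,1]$. Put

$$G_\circ(b)=b\big(\gamma+(1-\gamma)\theta(b)\big).$$

Place $J=\lfloor1/(40\ell)\rfloor$ blocks $B_1,\dots,B_J$ of length $\ell$ in $[1/8,1/4]$, at mutual distances at least $4\ell$. Split each block into $K$ cells of width $h$. For $\omega\in\{0,\dots,K\}^J$, obtain $G_\omega$ from $G_\circ$ by adding a bump on cell $\omega_j$ of block $j$ whenever $\omega_j\ne0$.

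Each $G_\omega$ is nondecreasing and belongs to $\mathcal G(\beta,M_0)$ for a suitable $M_0$. It satisfies $G_\omega\le\gamma/2$ on $[0,1/2]$ and $G_\omega(b)\le b$ everywhere. Bidding $3/4$ on high values shows that $\sigma\ge3/80$.

**Step 2: costly bids.** Call $\mathcal L(v,b,1)=G_\omega(b)(2v-b)$ the score. For low $v$, it is nonpositive when $b>1/2$. For $b\le1/2$, it equals

$$\gamma v^2-\gamma(b-v)^2+(G_\omega-G_\circ)(b)(2v-b).$$

The last term is nonnegative at $b=v$ and is always at most $3\varepsilon/8=12\gamma\ell^2$. We obtain three facts.

1. For low $v$, a bid with $|b-v|\ge4\ell$ scores at most $\gamma v^2-4\gamma\ell^2$. The bid $v$ scores at least $\gamma v^2$.
2. If $v\in B_j$ and $\omega_j\ne0$, the center of the selected cell scores at least $\gamma v^2-\gamma\ell^2+\varepsilon/16=\gamma v^2+\gamma\ell^2$. Every bid outside that cell scores at most $\gamma v^2$.
3. For high $v$, the maximum score is $v^2\ge0.64$, attained at $b=v$. A bid in a block scores at most $1/2$.

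Let $X_j$ count rounds with $b_t\in B_j$ and $\mathrm{dist}(v_t,B_j)\ge4\ell$. If $\omega_j\ne0$, let $Y_j$ count rounds with $v_t\in B_j$ and $b_t$ outside the selected cell of $B_j$. Otherwise put $Y_j=0$. Each round is counted at most twice, so

$$\mathrm{Loss}(1)\ge\frac{\gamma\ell^2}2\sum_j\mathbb E[X_j+Y_j].\tag{12}$$

**Step 3: the bumps are hard to find.** Draw the coordinates of $\omega$ independently. Each is zero with probability $1/2$ and is otherwise uniform on $\{1,\dots,K\}$. Put $n=4\ell T$, the expected number of values in one block. We claim that $\mathbb E[X_j+Y_j]\ge n/8$ under this prior.

Fix the other coordinates, and let $P_i$ and $\mathbb E_i$ refer to $\omega_j=i$. If $\mathbb E_0X_j\ge n$, the claim holds. Otherwise, the expected number of bids in $B_j$ under $P_0$ is at most $10n$, because at most $9n$ values in expectation lie within $4\ell$ of $B_j$.

On the block, winning probabilities lie in $[\gamma/8,1/2]$. A bid in cell $i$ therefore contributes at most $16\varepsilon^2/\gamma$ to $\mathrm{KL}(P_0\|P_i)$, and other bids contribute zero. By (11), the average of this divergence over $i\ge1$ is at most $1/8$. The average total variation distance is thus at most $1/4$.

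Let $f_{t,i}$ be the probability, given the history, that $v_t\in B_j$ and $b_t$ lies in cell $i$ of $B_j$. It is the same function of the history in every instance, and $\sum_if_{t,i}\le4\ell$. Hence

$$\frac1K\sum_{i=1}^K\mathbb E_if_{t,i}\le4\ell\Big(\frac1K+\frac14\Big)\le3\ell .$$

Summing over $t$ gives $K^{-1}\sum_i\mathbb E_iY_j\ge n/4$, which proves the claim. Since $J\ge1/(80\ell)$, (12) shows that some $\omega$ has $\mathrm{Loss}(1)\ge\varepsilon T/10240$.

**Step 4: the benchmark balances its surplus.** With probability at least $1-e^{-T/18}$, at least $T/3$ values are high. Fix such a sequence. On low values, choose bids of maximum score. By fact 1, their total expected surplus has magnitude at most $2\gamma\ell T$.

On high values, bid $v-\xi$ for a common $\xi$ with $|\xi|\le8\gamma\ell$. These bids lie in $[3/4,1]$. Each has expected surplus $\xi(v-\xi)$ and score $v^2-\xi^2$. At $\xi=\pm8\gamma\ell$, their total surplus has the sign of $\xi$ and magnitude at least $2\gamma\ell T$. By continuity, some $\xi$ makes the surplus of the whole plan zero.

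This plan is feasible, and its expected value equals its total score. Since $\xi^2\le2\gamma\varepsilon$,

$$\mathbb E\,\mathrm{OPT}\ge TH(1)-2\gamma\varepsilon T-Te^{-T/18}.$$

Using $\gamma\le10^{-5}$ in (1), we obtain $\mathrm{Regret}+\Delta\ge\varepsilon T/20480-o(1)=\Omega(T^\alpha)$.

### C.2 A Square-Root Bound under Full Feedback

**Step 1: the instances.** Let $q>0$ be a sufficiently small absolute constant. A value has type $j\in\{1,2,3\}$ with probability $p_j$. Given its type, it equals $1-qz$ with $z$ uniform on $[j-\frac18,j+\frac18]$, and its mean is $\bar v_j=1-jq$. Set $p_2=1/(20\sqrt{qT})$, and determine $p_1,p_3$ from

$$p_1+p_2+p_3=1,\qquad p_1=p_2\bar v_2+p_3\bar v_3 .$$

Then $p_3\to1/(2-3q)$, and the value density is at most $4/q$. Define

$$G_0(b)=\frac q{1-(1-q)b},\qquad G_1=(1-\zeta)G_0+\zeta,\qquad\zeta=\frac{qp_2(2+\bar v_2)}{(1-q)p_3\bar v_3}\le7qp_2 .$$

For every $\beta$, both functions belong to $\mathcal G(\beta,M_0)$ for a suitable $M_0$. Bidding zero shows that $\sigma\ge q/2$.

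For $i\in\{0,1\}$, let *plan $i$* bid one on types $j\le i+1$ and zero on the other types. The mean surplus of plan 0 under $G_0$ is $-qp_1+q(p_2\bar v_2+p_3\bar v_3)=0$. The mean surplus of plan 1 under $G_1$ is $-qp_1-2qp_2+G_1(0)p_3\bar v_3=0$.

**Step 2: the plans maximize the Lagrangian.** Parametrize bids by $y=bG_0(b)\in[0,1]$. Then $G_0(b)=q+(1-q)y$, and $b=y/(q+(1-q)y)$ is concave in $y$. The Lagrangian is therefore affine in $y$ under $G_0$ and convex in $y$ under $G_1$.

Take $\lambda^{(i)}=1/((i+\frac52)q)$. Under $G_i$,

$$\mathcal L(v,1,\lambda^{(i)})-\mathcal L(v,0,\lambda^{(i)})=1-\frac{z+1}{i+5/2}+O(q+p_2),$$

with an absolute implied constant. This difference exceeds $1/10$ on types $j\le i+1$ and is below $-1/10$ on the other types. By convexity, plan $i$ maximizes the Lagrangian. Moreover, on type 2, a bid with parameter $y$ loses at least $y/10$ in instance 0 and at least $(1-y)/10$ in instance 1.

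**Step 3: testing.** The $\chi^2$-divergence of $G_1$ from $G_0$ is $\zeta^2(1/q-1)$. Even if all competing bids are observed, the histories have relative entropy at most $49qp_2^2T<1/8$. Their total variation distance is at most $1/4$.

Let $\hat y_t\in[0,1]$ be the mean bid parameter, given the history and a type-2 value in round $t$. Then $\mathbb E_0\hat y_t+\mathbb E_1(1-\hat y_t)\ge3/4$. Hence one instance $i$ satisfies

$$\mathrm{Loss}(\lambda^{(i)})\ge\frac3{80}p_2T=\frac3{1600}\sqrt{T/q}.$$

**Step 4: the benchmark.** Let $Z$ be the expected total surplus of plan $i$ given the values. It is a sum of independent centered terms of magnitude at most $4q$, so $\mathbb E|Z|\le4q\sqrt T$. The plan has value $\sum_t\mathcal L^*(v_t,\lambda^{(i)})-\lambda^{(i)}Z$.

If $Z<0$, mix it with the all-zero plan, whose surplus is at least $qT/2$. A weight of at most $2|Z|/(qT)$ on that plan restores feasibility and loses value at most $2|Z|/q$. Therefore

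$$TH(\lambda^{(i)})-\mathbb E\,\mathrm{OPT}\le(3/q)\,\mathbb E|Z|\le12\sqrt T .$$

For sufficiently small $q$, (1) gives $\mathrm{Regret}+\lambda^{(i)}\Delta\ge\sqrt T$.

### C.3 Arbitrary Values

We smooth the instance of Anonymous (2026, Appendix D.1). Let $v=4/13$ and $G_\circ(b)=3/(4-b)$. Divide $[1/3,2/3]$ into $K=\lceil T^{1/(2\beta+1)}\rceil$ cells of width $h=1/(3K)$. Obtain $G_j$ by adding a bump of height $\varepsilon=c_3h^\beta$ on cell $j$. Since $G_\circ'\ge3/16$, a small constant $c_3$ ensures that $G_j\in\mathcal G(\beta,M_0)$.

At $\lambda=1/12$, the Lagrangian is $G_j(b)(4-b)/12$. It equals $1/4$ outside cell $j$, is at most $1/4+\varepsilon/3$ inside it, and is at least $1/4+\varepsilon/4$ at its center. Bidding zero has surplus $3/13$, so $\sigma\ge3/13$. Bidding the center has surplus in $[-5/13,0)$. The zero-surplus mixture of these two bids puts weight at least $3/8$ on the center. Hence $\mathrm{OPT}\ge T/4+3\varepsilon T/32$.

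Let $N_j$ count bids in cell $j$, and choose $j$ with $\mathbb E_\circ N_j\le T/K$. Winning probabilities on the cell lie in $[9/11,9/10]$, so $\mathrm{KL}(P_\circ\|P_j)\le12\varepsilon^2T/K\le12c_3^2$. For small $c_3$, Pinsker's inequality gives $\mathbb E_jN_j\le T/8$. Consequently,

$$\mathrm{Regret}+\frac\Delta{12}\ge\Big(\frac3{32}-\frac1{24}\Big)\varepsilon T=\Omega\big(T^{(\beta+1)/(2\beta+1)}\big).$$

In each of the three constructions, $F$ is common to all instances and the multiplier is at most $1/q$. Theorem 4 follows with $C_0=1/q$, $D_0=4/q$ and $\sigma_0=q/2$. ∎
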